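# Covariance Selection with a Near-Optimal AUC Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Tafaghodi Khajavi and Kuh proposed to judge a Gaussian graphical model by how well it can be told apart from the true distribution, measured by the area under the ROC curve (AUC) of the likelihood ratio test. They used the AUC to evaluate maximum likelihood models. We show how to select a model by this criterion.

For a Gaussian vector of dimension $n$ whose correlation matrix has condition number $\kappa$, we give a deterministic algorithm, with running time polynomial in $n$ and $\log\kappa$, that returns a Gaussian tree model on the same variables. Its exponent $-\log(1-\mathrm{AUC})$ is within a factor polylogarithmic in $n\kappa$ of the smallest exponent of any tree-structured density, Gaussian or not. The same holds for covariance selection on a given chordal graph of bounded treewidth. In contrast, the Chow-Liu tree can lose a factor $\Omega(n/\log n)$ when $\kappa$ is polynomial in $n$, even if its parameters are refitted optimally. We also show that the exponential decay of $1-\mathrm{AUC}$ in the Toeplitz example is caused by likelihood fitting: another tree model has $1-\mathrm{AUC}=\Theta(n^{-1/2})$.

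## I. Introduction

A dense Gaussian model is often replaced by a sparse one so that inference can be done by message passing. On a given graph the standard replacement is Dempster's covariance selection [1]. When any tree is allowed, it is the Chow-Liu model [2]. Both minimize the Kullback-Leibler (KL) divergence.

Tafaghodi Khajavi and Kuh [3] measure the quality of the replacement by a detection problem. A detector sees one sample and decides whether it came from the truth or from the model. A good model keeps the AUC of the best detector near $1/2$. They bound the AUC through the eigenvalues of the correlation approximation matrix (CAM), show that two trees with equal KL divergence can have very different AUC, and find that $1-\mathrm{AUC}$ decays exponentially in the dimension in their examples. They also point out that the KL solution is not optimal for the AUC, and that their integral formula does not lead directly to a selection algorithm. Their later work enlarges the model class and retains likelihood fitting [4], [5]. This leaves the question: *can we efficiently find a tree model that is nearly as hard to detect as the best one?*

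The difficulty is that the two criteria treat large errors differently. A large CAM eigenvalue $\lambda$ costs order $\lambda$ in KL divergence, but only order $\log\lambda$ in the exponent of $1-\mathrm{AUC}$. Likelihood may therefore distort all $n$ directions to accommodate one. The best model for detection gives up some directions, and we do not know which. Its objective is not a sum of edge weights.

We answer the question up to a polylogarithmic factor in the exponent. Our algorithm returns a Gaussian tree model $\widehat Q$ such that, for every Gaussian tree model $Q$,

$$
2\big(1-\mathrm{AUC}(P,\widehat Q)\big)\ \ge\ \Big[2\big(1-\mathrm{AUC}(P,Q)\big)\Big]^{O(\log^{11}(n\kappa))}.
$$

The true distribution $P$ need not be close to a tree, and the output has no hidden variables or extra edges. We also prove that non-Gaussian tree models can improve $-\log(1-\mathrm{AUC})$ by at most a further polylogarithmic factor. The algorithm therefore gives a certificate as well: if its output is easy to detect, so is every tree-structured density.

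We know of no earlier guarantee of this kind. Results on learning trees assume that the truth is a tree or measure excess KL divergence [6], [7], [8]. Chernoff information between specified Gaussian trees is studied in [9]. Latent variable methods [10], [11] handle a few dominant directions by keeping them in the model. The closest algorithmic idea is that of Narasimhan and Bilmes [12], who assemble a model from cuts of small conditional mutual information when the truth has bounded treewidth. Our main step is a reduction from AUC selection to likelihood fitting. It uses two recursions, which remove the two kinds of large CAM error in turn without compounding the error from level to level.

Section II sets up the problem. Section III treats cuts of small mutual information. Section IV presents the algorithm and the main theorems. Section V gives two examples, and Section VI concludes. Two proofs are placed in the appendices.

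## II. Detection Problem Framework

### A. Model selection problem

For a positive definite matrix $A$, write $P_A=\mathcal N(0,A^{-1})$. The true distribution is $P=P_K$, with index set $V=\{1,\dots,n\}$, $n\ge2$. Rescaling coordinates changes neither graphs nor the AUC, so we assume

$$
\mathbf I\preceq K\preceq\kappa\mathbf I,\qquad\text{and put}\qquad \ell=\log(2n\kappa). \tag{1}
$$

We may take $\kappa$ to be the condition number of the correlation matrix. No bound is imposed on the competing models. Logarithms are natural, and $C$ denotes an absolute constant that may change between occurrences. Running time counts real arithmetic operations and evaluations of elementary functions.

The graph of a precision matrix is its off-diagonal support. For $B\subseteq V$, let $\mathcal M(B)$ be the set of positive definite matrices indexed by $B$ whose graph is allowed. We treat two cases together:

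- **Tree selection.** Every forest is allowed, and $w=1$. A forest model is a tree model with some zero interactions.
- **Selection on a given graph.** A chordal graph $G$ of treewidth at most $w$, $w\ge1$, is given, and its subgraphs are allowed.

Both classes are closed under principal submatrices and direct sums. For $A$ indexed by $B$, let $\mathrm{ML}(A)$ minimize the KL divergence $\mathcal D(P_A\|P_S)$ over $S\in\mathcal M(B)$. It is computed by the Chow-Liu algorithm in the first case, and in closed form in the second [13].

### B. The AUC exponent

**Definition 1.** For distributions with densities $p$ and $q$, let $\mathrm{AUC}(P,Q)$ be the area under the ROC curve of the randomized likelihood ratio test. Define

$$
\mathcal E(P,Q)=-\log\big(2(1-\mathrm{AUC}(P,Q))\big),\qquad \delta(P,Q)=-2\log\int\sqrt{pq}.
$$

We call $\mathcal E$ the AUC exponent. For Gaussians we use precision matrices as arguments. ∎

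Let $\lambda_i$ be the eigenvalues of the CAM $A^{-1}S$, and let $\alpha_i=\lambda_i+\lambda_i^{-1}-2$. Then

$$
\delta(A,S)=\log\det\frac{A+S}2-\frac12\log\det(AS)=\frac12\sum_i\log\Big(1+\frac{\alpha_i}4\Big). \tag{2}
$$

This is twice the Bhattacharyya distance, and it is the exponent in the Chernoff bound of [3]. The next lemma collects standard inequalities.

**Lemma 1. Equivalence of the exponents.** For any two densities,
$$\delta/2\le\mathcal E\le2(\delta+\sqrt\delta).$$
For zero-mean Gaussians, also $\mathcal E\ge(\delta+\sqrt\delta)/400$.

*Proof:* Let $\tau$ be the total variation distance. The ROC curve is concave, and its greatest height above the diagonal is $\tau$. Comparing it with an inscribed triangle and with $z\mapsto\min\{1,z+\tau\}$ gives
$$(1-\tau)^2\le2(1-\mathrm{AUC})\le1-\tau.$$
Le Cam's inequalities give $1-\tau\le e^{-\delta/2}$ and $\tau^2\le1-e^{-\delta}$. The latter implies $1-\tau\ge e^{-\delta}/(1+\sqrt\delta)$. This proves the first claim.

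For Gaussians, [14, Theorem 1.1] states that $\tau\ge\frac1{100}\min\{1,s\}$, where $s^2=\sum_i(\lambda_i-1)^2$. If $s\le1/2$, then (2) gives $\delta\le s^2/4$. Hence always $\mathcal E\ge\tau\ge\frac1{200}\min\{1,\sqrt\delta\}$. Combine this with $\mathcal E\ge\delta/2$. ∎

### C. Conditioning and marginalization

Let $F$ be a subset of the indices of $A$, with complement $F^c$. The principal submatrix $A_F$ is the precision of $X_F$ given $X_{F^c}$. The Schur complement
$$A/F=A_{F^c}-A_{F^c,F}A_F^{-1}A_{F,F^c}$$
is the precision of the marginal on $F^c$. Both operations preserve the bounds (1). The mutual information across the cut is
$$I_A(F)=\tfrac12\big(\log\det A_F+\log\det A_{F^c}-\log\det A\big).$$

Write $\|M\|_H=\|H^{-1/2}MH^{-1/2}\|_{\rm Fr}$, using the Frobenius norm. If $H\preceq cH'$, then $\|M\|_{H'}\le c\|M\|_H$. With $\mu_i$ the eigenvalues of $S^{-1}A$, define
$$\nu(A,S)=\sum_i\min\{1,(\mu_i-1)^2\}\ \le\ \|A-S\|_S^2.$$

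**Lemma 2. Properties of $\delta$.**

(a) $\sqrt\delta$ is a metric on positive definite matrices, and $\delta$ is additive over direct sums.

(b) $\delta$ is at most the KL divergence in either order.

(c) $\delta(A_F,S_F)+\delta(A/F,S/F)\le\delta(A,S)$.

(d) $\delta(A,\,A_F\oplus A/F)\le2I_A(F)$.

(e) If $A+S\preceq cH$, then $\|A-S\|_H^2\le2c^2\delta(A,S)$.

(f) $\nu(A,S)\le18\,\delta(A,S)$. If $\delta(A,S)\le1/18$, then $A\preceq2S$.

(g) If $\|A-S\|_S^2\le1/4$, then $\mathcal D(P_A\|P_S)\le\|A-S\|_S^2$.

*Proof:* The metric property is Sra's theorem [15, Theorem 3.1]. Additivity follows from (2), and (b) is Jensen's inequality.

For (c), use $\det A=\det A_F\det(A/F)$ and $(A+S)/F\succeq A/F+S/F$.

In (d), both matrices have determinant $\det A$. By Fischer's inequality and $A/F\preceq A_{F^c}$, their average has determinant at most $\det A_F\det A_{F^c}$.

Put $t_i=(\mu_i-1)/(\mu_i+1)$. Then
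$$2\delta(A,S)=-\sum_i\log(1-t_i^2)\ge\sum_it_i^2=\|A-S\|_{A+S}^2.$$
This gives (e). It also gives (f), since $\min\{1,(\mu_i-1)^2\}\le9t_i^2$, and $t_i\le1/3$ implies $\mu_i\le2$.

In (g), all $\mu_i\ge1/2$. Hence $\frac12\sum_i(\mu_i^{-1}-1+\log\mu_i)\le\frac12\sum_i(\mu_i-1)^2/\mu_i\le\sum_i(\mu_i-1)^2$. ∎

## III. Cuts with Small Mutual Information

Call a cut of $B$ *$b$-balanced* if both sides have at least $b|B|$ elements. For a partition $\pi$, let $S^\pi$ be obtained from $S$ by setting all entries between different parts to zero.

### A. Cuts of a model

**Lemma 3.** Let $S\in\mathcal M(V)$.

(a) $S\preceq(w+1)S^\pi$ for every partition $\pi$.

(b) Let $S'$, indexed by $B$ with $|B|\ge2$, be obtained from $S$ by a sequence of principal submatrices and Schur complements. Then $S'\preceq S_B$, and some $\frac13$-balanced cut $F$ of $B$ has $\operatorname{rank}S'_{F,B\setminus F}\le w+1$.

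*Proof:* Cholesky factorization along a perfect elimination ordering writes $S=\sum uu^T$, where each $u$ has at most $w+1$ nonzero entries. Cauchy-Schwarz gives $uu^T\preceq(w+1)(uu^T)^\pi$, which proves (a).

The first claim of (b) follows by induction from $A/F\preceq A_{F^c}$.

For the second, a graph of treewidth at most $w$ has a set $Y$ of at most $w+1$ vertices whose removal leaves at most $|B|/2$ vertices of $B$ in each component [16]. Regard these components and the single vertices of $Y$ as pieces. Form $U$ from one piece with at least $|B|/3$ vertices of $B$ if there is one. Otherwise add pieces until that count is reached. Then $F=U\cap B$ is $\frac13$-balanced.

Every edge leaving $U$ meets $Y$, so $\operatorname{rank}S_{U,U^c}\le w+1$. Taking a principal submatrix does not increase this off-diagonal rank. Inversion preserves it, because
$$(S^{-1})_{U,U^c}=-S_U^{-1}S_{U,U^c}(S/U)^{-1}.$$
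A Schur complement is the inverse of a principal submatrix of the inverse, so the bound passes to $S'$. ∎

### B. Cuts of a matrix near a model

**Lemma 4.** Suppose $\mathbf I\preceq A\preceq\kappa\mathbf I$, $S\succ0$ and $\operatorname{rank}S_{F,F^c}\le r$. Then
$$I_A(F)\le\ell\,\big(r+12\nu(A,S)\big).$$

*Proof:* Write $\nu=\nu(A,S)$, and diagonalize $A$ and $S$ by a common congruence. Let $\widetilde S$ agree with $A$ in the directions where $|\mu_i-1|>1/2$, and with $S$ in the others. Then
$$\operatorname{rank}(\widetilde S-S)\le4\nu,\qquad\|A-\widetilde S\|_A^2\le4\nu.$$
Put $H=A_F\oplus A_{F^c}$. Since $A\preceq2H$, we have $\|A-\widetilde S\|_H^2\le16\nu$.

It follows that $A_F^{-1/2}A_{F,F^c}A_{F^c}^{-1/2}$ is within squared Frobenius distance $8\nu$ of a matrix of rank at most $r+4\nu$. Its singular values $\sigma_j$ are less than one, so $\sum_j\sigma_j^2\le r+12\nu$.

Also $A\succeq H/\kappa$, so $1-\sigma_j^2\ge1-\sigma_j\ge1/\kappa$. Finally, apply $-\log(1-u)\le u\,(1-\log(1-u))$ to each term of $I_A(F)=-\frac12\sum_j\log(1-\sigma_j^2)$, and use $1+\log\kappa\le\ell$. ∎

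### C. Finding a cut

**Proposition 5.** Let $A$ be an $m\times m$ matrix with $2\le m\le n$ and $\mathbf I\preceq A\preceq\kappa\mathbf I$. Let $I^*$ be the least mutual information of a $\frac13$-balanced cut. A deterministic procedure $\mathrm{Cut}(A)$, running in time polynomial in $n$ and $\ell$, returns a $\frac1{12}$-balanced cut $F$ with
$$I_A(F)\le C\ell\log^2n\,(I^*+1).$$

*Proof:* See Appendix A. ∎

**Remark:** For general symmetric submodular functions, polynomially many value queries cannot approximate balanced cut within $o(\sqrt{n/\log n})$ [17]. The procedure therefore has to use the Gaussian structure.

Lemmas 3 and 4 and Proposition 5 combine as follows.

**Corollary 6.** There is a number $1\le\beta\le Cw\ell^2\log^2n$ with the following property. Let $S'$ be as in Lemma 3(b), and let $\mathbf I\preceq A\preceq\kappa\mathbf I$ have the same index set. If $\varepsilon\ge\max\{1/4,\nu(A,S')\}$, then $I_A(\mathrm{Cut}(A))\le\beta\varepsilon$. ∎

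## IV. Covariance Selection for the AUC

### A. The algorithm

Put $h=\lceil\log n/\log(12/11)\rceil$. Repeated $\frac1{12}$-balanced cuts reach single vertices within $h$ levels.

For a $1\times1$ matrix, set $c_{\rm in}=c_{\rm out}=0$ and use the matrix itself as the model. For a larger matrix $A$, let $F=\mathrm{Cut}(A)$ and define

$$
c_{\rm in}(A)=\min\Big\{\delta(A,\mathrm{ML}(A)),\ \ I_A(F)+c_{\rm in}(A_F)+c_{\rm in}(A_{F^c})\Big\}, \tag{3}
$$

$$
c_{\rm out}(A)=\min\Big\{c_{\rm in}(A),\ \ 2h\,I_A(F)+c_{\rm out}(A_F)+c_{\rm out}(A/F)\Big\}. \tag{4}
$$

The outer recursion splits a block into a conditional and a marginal. The inner recursion splits it into two conditionals.

The algorithm evaluates $c_{\rm out}(K)$ and follows the minimizing choices. It returns the direct sum $\widehat S$ of the models $\mathrm{ML}(A)$ at the blocks where the inner recursion stops. Thus $\widehat S\in\mathcal M(V)$.

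The blocks at one outer level are disjoint, and a block of size $m$ has fewer than $2m$ inner nodes. The algorithm therefore makes $O(n\log n)$ calls to $\mathrm{Cut}$ and $\mathrm{ML}$.

**Definition 2.** A *plan* is a choice between stopping and splitting at each node reached in (3) and (4). Its cost is $a+b+c$, where

- $a$ is the sum of the terms $2hI_A(F)$ at outer splits,
- $b$ is the sum of the terms $I_A(F)$ at inner splits,
- $c$ is the sum of the terms $\delta(A,\mathrm{ML}(A))$ at inner leaves. ∎

The algorithm finds a plan of least cost.

**Lemma 7. The cost bounds the error.** For any plan, let $K'$ be the direct sum of the matrices at its outer leaves, and let $\widehat S$ be its model. Then
$$\delta(K,K')\le a,\qquad\delta(K,\widehat S)\le3(a+b+c).$$

*Proof:* Let $K_j$ be the direct sum of the blocks present after $j$ outer levels, including those that have stopped. By Lemma 2(d), $\delta(K_j,K_{j+1})$ is at most twice the total mutual information cut at that level. The triangle inequality and Cauchy-Schwarz give
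$$\delta(K,K')\le h\sum_{j<h}\delta(K_j,K_{j+1})\le a.$$

The direct sum $K''$ of the matrices at the inner leaves is a block diagonal part of $K'$. Hence $\operatorname{tr}(K'K''^{-1})=n$. The inner mutual informations telescope, so
$$\delta(K',K'')\le\mathcal D(P_{K''}\|P_{K'})=\tfrac12\log\frac{\det K''}{\det K'}=b.$$
Finally $\delta(K'',\widehat S)=c$. Apply the triangle inequality once more. ∎

### B. The approximation guarantee

**Theorem 8. Near-optimal covariance selection.** The algorithm runs in time polynomial in $n$ and $\log\kappa$. For every $S\in\mathcal M(V)$, its output satisfies

$$
\delta(K,\widehat S)\le R\,\delta(K,S)\qquad\text{and}\qquad\mathcal E(K,\widehat S)\le R\,\mathcal E(K,S),
$$

where $R=Cw^4\log^4(2n\kappa)\log^7n$.

*Proof:* Fix $S$ and put $k=\delta(K,S)$. By Lemmas 1 and 7, it suffices to exhibit one plan of cost at most $Cw^2h^3\beta^2k$. This plan may depend on $S$, since the algorithm minimizes over all plans.

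**Step 1: the outer choices.** At an outer node $v$, let $B_v$ be the index set and $K^v$ the matrix. Let $S^v$ be obtained from $S$ by the same sequence of principal submatrices and Schur complements. Put $\delta_v=\delta(K^v,S^v)$. By Lemma 2(c),

$$
\sum_{v\text{ at level }j}\delta_v\le k\qquad\text{for every }j. \tag{5}
$$

Split $v$ exactly when $|B_v|\ge2$ and $\delta_v>1/18$. By Lemma 2(f) and Corollary 6, such a cut has mutual information at most $18\beta\delta_v$. Summing over the levels and using Lemma 7, we get

$$
a\le36h^2\beta k,\qquad\delta(K',S)\le2a+2k\le74h^2\beta k. \tag{6}
$$

**Step 2: a one-sided bound.** Outer leaves with one vertex incur no further cost. Let $U$ be the union of the other outer leaves, and let $\pi$ be the partition of $U$ that they form. At each such leaf $\delta_v\le1/18$. Lemmas 2(f) and 3(b) give $K^v\preceq2S^v\preceq2S_{B_v}$. Therefore

$$
K'_U\preceq2(S_U)^\pi. \tag{7}
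$$

**Step 3: the inner errors add up.** Every inner node $u$ under these leaves carries a principal submatrix $K'_{B_u}$. Define
$$\varepsilon_u=\|K'_{B_u}-S_{B_u}\|_{S_{B_u}}^2.$$
Fix an inner level, counted from the outer leaves. The sets $B_u$ at this level are disjoint. Complete them by single vertices to a partition $\pi'$ of $U$, which refines $\pi$, and put $H=(S_U)^{\pi'}$.

Both $S_U$ and $(S_U)^\pi$ belong to $\mathcal M(U)$. By Lemma 3(a), both are at most $(w+1)H$. With (7), this gives
$$K'_U+S_U\preceq3(w+1)H.$$
The numbers $\varepsilon_u$ are squared Frobenius norms of distinct diagonal blocks of $H^{-1/2}(K'_U-S_U)H^{-1/2}$. Parts (e) and (c) of Lemma 2 now give

$$
\sum_{u\text{ at this level}}\varepsilon_u\le\|K'_U-S_U\|_H^2\le18(w+1)^2\,\delta(K',S). \tag{8}
$$

**Step 4: the inner choices.** Split $u$ exactly when $|B_u|\ge2$ and $\varepsilon_u>1/4$. By Corollary 6, a split costs at most $\beta\varepsilon_u$.

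A leaf with one vertex costs nothing. At any other leaf, put $A=K'_{B_u}$. The matrix $S_{B_u}$ is an allowed model, so parts (b) and (g) of Lemma 2 give
$$\delta(A,\mathrm{ML}(A))\le\mathcal D(P_A\|P_{\mathrm{ML}(A)})\le\mathcal D(P_A\|P_{S_{B_u}})\le\varepsilon_u.$$
Nodes with at least two vertices occur on at most $h$ levels. By (8) and (6),
$$b+c\le18(w+1)^2h\beta\,\delta(K',S)\le Cw^2h^3\beta^2k.$$
Together with the bound on $a$, this completes the proof. ∎

**Remark:** The two recursions have different roles. The outer one never duplicates error, by (5), but marginalization can take $S^v$ out of the model class. The inner one stays in the class, but it could copy a single direction in which $K$ greatly exceeds $S$ into every block. Inequality (7) rules this out. In both stages the comparison is with the original $S$, so the loss does not multiply across levels.

**Remark:** Chernoff information lies between $\delta/2$ and $\delta$. The output therefore also approximately minimizes the error exponent of a detector that sees many independent samples.

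### C. Non-Gaussian models

Under KL divergence, the best tree approximation of a Gaussian is Gaussian, because it matches pairwise marginals. That argument is not available for the AUC. The next theorem shows that little is lost by using Gaussian models.

**Theorem 9. Gaussian models are nearly sufficient.** Let $G$ be chordal with treewidth at most $w$, and let $Q$ have a density that factorizes over the cliques of $G$. There is a positive definite $S$, with graph contained in $G$, such that
$$\delta(K,S)\le Cw\ell\log^2n\;\delta(P,Q).$$

*Proof:* See Appendix B. ∎

**Corollary 10. Comparison with all tree-structured densities.** In tree selection, let $\widehat Q=P_{\widehat S}$. For every density $Q$ that factorizes over some tree,

$$
1-\mathrm{AUC}(P,\widehat Q)\ \ge\ \big(1-\mathrm{AUC}(P,Q)\big)^{R'},\qquad R'=C\log^5(2n\kappa)\log^9n.
$$

On a given chordal graph, the same holds for all densities that factorize over its cliques, with $R'$ multiplied by $w^5$.

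*Proof:* Theorems 8 and 9 give $\delta(P,\widehat Q)\le R_0\,\delta(P,Q)$ with $1\le R_0\le Cw^5\ell^5\log^9n$. By Lemma 1,
$$-\log\big(1-\mathrm{AUC}(P,\widehat Q)\big)\le3\delta(P,\widehat Q)+2\le6R_0\big(\mathcal E(P,Q)+\log2\big).$$
The last bracket equals $-\log(1-\mathrm{AUC}(P,Q))$. ∎

## V. Examples

Both examples have $\kappa$ polynomial in $n$, so Theorem 8 gives the ratio $O(\log^{11}n)$. In the first, likelihood chooses the wrong parameters. In the second, it chooses the wrong graph.

### A. Toeplitz example

Fix $0<\rho<1$, and take the covariance matrix $(1-\rho)\mathbf I+\rho\mathbf 1\mathbf 1^T$ studied in [3]. Here $\kappa=1+n\rho/(1-\rho)$.

**Proposition 11.** On every tree, the maximum likelihood model has $1-\mathrm{AUC}\le e^{-\Omega(n)}$, with a constant depending only on $\rho$. The tree model $\mathcal N(0,(1-\rho)\mathbf I)$ has
$$1-\mathrm{AUC}=\frac2\pi\arctan\kappa^{-1/2}=\Theta(n^{-1/2}).$$

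*Proof:* At least $n/3$ vertices of a tree have degree at most two. They contain an independent set $U$ with $|U|\ge n/6$. For the maximum likelihood precision $S$, the matrix $S_U$ is diagonal, with entries
$$1+\frac{\deg(i)\rho^2}{1-\rho^2}\le\frac{1+\rho^2}{1-\rho^2}.$$
The matrix $K_U$ has eigenvalue $1/(1-\rho)$ with multiplicity $|U|-1$. So at least $|U|-1$ eigenvalues of $S_U^{-1}K_U$ are at least $(1+\rho)/(1+\rho^2)>1$. Lemma 2(c) gives $\delta(K,S)=\Omega(n)$, and Lemma 1 gives the first claim.

For the second model, the CAM has one eigenvalue $\kappa$ and all others equal to one. The test therefore compares two centered scalar Gaussians with variance ratio $\kappa$. For independent standard normal $Z_1,Z_2$, we get $1-\mathrm{AUC}=\Pr(\kappa Z_1^2<Z_2^2)$, and $Z_1/Z_2$ is Cauchy. ∎

**Remark:** The exponential decay reported in [3] is correct for the fitted star and chain, but it is not a limitation of tree models. A nearly optimal method has to give up Dempster's rule of matching variances and edge covariances.

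### B. Common factor example

Let $n=2m+1$. Let $Y_1,\dots,Y_{2m}$ form $m$ independent standard Gaussian pairs, each with correlation $1/4$. Let $X_0$ be an independent standard normal variable, and put $X_i=X_0+Y_i$. The covariance and its inverse have norm $O(n)$, so $\kappa=O(n^2)$.

**Proposition 12.** Every Gaussian model on the Chow-Liu tree has $\mathcal E=\Omega(n)$, while some tree model has $\mathcal E=O(\log n)$.

*Proof:* Correlations with $X_0$ equal $1/\sqrt2$, and all others are at most $5/8$. The Chow-Liu tree is therefore the star centered at $0$.

Let $U$ be its set of leaves. Any star model has diagonal $S_U$, whereas $K_U$ consists of $m$ copies of one nondiagonal $2\times2$ block. That block has positive $\delta$-distance from the set of positive diagonal matrices. Hence $\delta(K,S)\ge\delta(K_U,S_U)=\Omega(n)$.

The law of $(X_0,Y_1,\dots,Y_{2m})$ is a forest model. Its covariance differs from the true one by a matrix of rank two. So at most two CAM eigenvalues differ from one, and they lie between $\Omega(1/n)$ and $O(n)$. Thus $\delta=O(\log n)$. Apply Lemma 1 to both bounds. ∎

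## VI. Conclusion

The detection criterion of [3] can be used to select models as well as to evaluate them. Likelihood fits on suitably chosen conditional blocks give a tree whose AUC exponent is within a factor polylogarithmic in $n\kappa$ of the best possible. The same computation bounds the quality of every tree-structured density, which the AUC of the Chow-Liu model does not do to this accuracy.

The guarantee is asymptotic. We have not optimized the logarithmic powers or the running time, and we do not claim that the algorithm is practical as stated. We also have not removed the dependence of the ratio on $\log\kappa$. Whether this is possible, and whether a constant ratio is attainable, remain open.

## References

[1] A. P. Dempster, "Covariance selection," *Biometrics*, vol. 28, 1972.

[2] C. K. Chow and C. N. Liu, "Approximating discrete probability distributions with dependence trees," *IEEE Trans. Inf. Theory*, vol. 14, 1968.

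[3] N. Tafaghodi Khajavi and A. Kuh, "The quality of the covariance selection through detection problem and AUC bounds," arXiv:1605.05776. Journal version in *APSIPA Trans. Signal Inf. Process.*, vol. 7, e19, 2018.

[4] N. Tafaghodi Khajavi and A. Kuh, "The goodness of covariance selection problem from AUC bounds," arXiv:1608.07015.

[5] N. Tafaghodi Khajavi and A. Kuh, "Model approximation using cascade of tree decompositions," arXiv:1808.03504.

[6] V. Y. F. Tan, A. Anandkumar and A. S. Willsky, "Learning Gaussian tree models: Analysis of error exponents and extremal structures," arXiv:0909.5216.

[7] A. Bhattacharyya, S. Gayen, E. Price and N. V. Vinodchandran, "Near-optimal learning of tree-structured distributions by Chow-Liu," arXiv:2011.04144.

[8] Y. Wang, M. Gao, W. M. Tai, B. Aragam and A. Bhattacharyya, "Optimal estimation of Gaussian (poly)trees," arXiv:2402.06380.

[9] B. Li, S. Wei, Y. Wang and J. Yuan, "Chernoff information of bottleneck Gaussian trees," arXiv:1601.06873.

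[10] V. Chandrasekaran, P. A. Parrilo and A. S. Willsky, "Latent variable graphical model selection via convex optimization," *Ann. Statist.*, vol. 40, 2012.

[11] Y. Liu and A. S. Willsky, "Learning Gaussian graphical models with observed or latent FVSs," arXiv:1311.2241.

[12] M. Narasimhan and J. Bilmes, "PAC-learning bounded tree-width graphical models," *UAI*, 2004.

[13] S. L. Lauritzen, *Graphical Models*, Oxford University Press, 1996.

[14] L. Devroye, A. Mehrabian and T. Reddad, "The total variation distance between high-dimensional Gaussians," arXiv:1810.08693.

[15] S. Sra, "Positive definite matrices and the S-divergence," *Proc. Amer. Math. Soc.*, vol. 144, 2016. Numbering as in arXiv:1110.1773.

[16] N. Robertson and P. D. Seymour, "Graph minors. II. Algorithmic aspects of tree-width," *J. Algorithms*, vol. 7, 1986.

[17] Z. Svitkina and L. Fleischer, "Submodular approximation: Sampling-based algorithms and lower bounds," arXiv:0805.1071.

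[18] T. Leighton and S. Rao, "Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms," *J. ACM*, vol. 46, 1999.

[19] R. Khandekar, S. Rao and U. Vazirani, "Graph partitioning using single commodity flows," *J. ACM*, vol. 56, 2009.

[20] S. Shalev-Shwartz, "Online learning and online convex optimization," *Found. Trends Mach. Learn.*, vol. 4, 2012.

[21] E. H. Lieb, "Gaussian kernels have only Gaussian maximizers," *Invent. Math.*, vol. 102, 1990.

[22] J. Jacod and A. N. Shiryaev, *Limit Theorems for Stochastic Processes*, 2nd ed., Springer, 2003.

## Appendix A: Proof of Proposition 5

For each ordering of the variables, we build a weighted graph whose cuts can be compared with mutual information. We then search over orderings by a repeated game, in the spirit of [19]. The rounding step is the region growing of [18]. For edge weights $W$, write $W(F)=\sum_{i\in F,\,j\notin F}W_{ij}$.

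**Step 1: noisy observations.** For $y\in\mathbb R^m$, put
$$D=\operatorname{diag}(e^{y_i}),\qquad\Gamma=(A+D)^{-1},\qquad M(y)=D^{1/2}\Gamma D^{1/2}.$$
Then $0\prec M\prec\mathbf I$. With $E=A-\mathbf I$ and $\Gamma_0=(\mathbf I+D)^{-1}$, the resolvent identity gives
$$\Gamma=\Gamma_0-\Gamma_0(E-E\Gamma E)\Gamma_0.$$
Since $0\preceq E\Gamma E\preceq E\preceq\kappa\mathbf I$, we obtain

$$
M_{ij}(y)^2\le\kappa^2e^{-|y_i|-|y_j|}\qquad(i\ne j). \tag{9}
$$

We claim that, for all $y$ and $F$,

$$
\int_{\mathbb R}\ \sum_{i\in F,\,j\notin F}M_{ij}(y+s\mathbf 1)^2\,ds\le I_A(F). \tag{10}
$$

Let $g(s)=I_{A+e^sD}(F)$, and evaluate $M$ at $y+s\mathbf 1$. The derivative of $\log\det(A+e^sD)$ is $\operatorname{tr}M$. The derivative of $\log\det(A_F+e^sD_F)$ is
$$\operatorname{tr}\big(((M^{-1})_F)^{-1}\big)=\operatorname{tr}\big(M_F-M_{F,F^c}M_{F^c}^{-1}M_{F^c,F}\big)\le\operatorname{tr}M_F-\|M_{F,F^c}\|_{\rm Fr}^2.$$
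The same holds for $F^c$, so $g'\le-\|M_{F,F^c}\|_{\rm Fr}^2$. As $g\ge0$ and $g(-\infty)=I_A(F)$, (10) follows.

**Step 2: an identity for prefixes.** Fix an ordering, label the variables $1,\dots,m$, and set $y_j=s+tj$. For every prefix $F=\{1,\dots,p\}$,

$$
\sum_{i\in F,\,j\notin F}(j-i)\iint M_{ij}^2\,ds\,dt=2I_A(F). \tag{11}
$$

All these integrals converge by (9). To prove (11), fix $i$ and substitute $z=s+ti$, so that $y_j=z+t(j-i)$. By the Sherman-Morrison formula, $M_{ii}=e^zv/(1+e^zv)$, where $v$ is the $i$th diagonal entry of the inverse of $A+D$ with $D_{ii}$ set to zero. For $X\sim P_A$,
$$v\to v_i^+=\operatorname{Var}(X_i\mid X_{>i})\ \ (t\to+\infty),\qquad v\to v_i^-=\operatorname{Var}(X_i\mid X_{<i})\ \ (t\to-\infty).$$
At fixed $z$, we have $\partial_tM_{ii}=-\sum_{j\ne i}(j-i)M_{ij}^2$. Integrating in $t$ and then in $z$ gives
$$\sum_{j\ne i}(j-i)\iint M_{ij}^2\,ds\,dt=\log\frac{v_i^-}{v_i^+}.$$
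Sum over $i\in F$. Pairs inside $F$ cancel on the left. The right side becomes $\log\det\operatorname{Cov}(X_F)-\log\det\operatorname{Cov}(X_F\mid X_{F^c})=2I_A(F)$.

**Step 3: the graph of an ordering.** Let $L=2\ell$, and consider
$$|i-j|\iint_{|y_i|,|y_j|\le L}M_{ij}^2\,ds\,dt=\iint_{[-L,L]^2}M_{ij}^2\,dy_i\,dy_j.$$
By (9), the truncation discards at most $8\kappa^2e^{-L}=2/n^2$.

Each partial derivative of $M_{ij}(y)$ is bounded by two in absolute value. Each coordinate of $y$ is a linear combination of $y_i$ and $y_j$ with coefficients of size at most $n$. A grid of polynomial size therefore yields a nonnegative rational lower approximation $W_{ij}$ of this integral, with error at most $2/n^2$. Note that $W_{ij}\le4L^2$.

A cut separates at most $n^2/4$ pairs, so (11) gives

$$
W(F)\ge2I_A(F)-1\qquad\text{for every prefix }F. \tag{12}
$$

On the domain of integration, $|t|\le2L$ and $|i-j|\le\min\{n,2L/|t|\}$. Applying (10) for each $t$ gives

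$$
W(F)\le\Lambda I_A(F)\quad\text{for every }F,\qquad\Lambda=\int_{-2L}^{2L}\min\Big\{n,\frac{2L}{|t|}\Big\}dt=4L(1+\log n). \tag{13}
$$

**Step 4: the ordering of a metric.** Let $\mathcal K$ be the polytope of semimetrics $d$ on $m$ points with $d_{ij}\le1$ and $\sum_jd_{ij}\ge m/3$ for every $i$. It contains the cut semimetric $d^*$ of an optimal $\frac13$-balanced cut. For $d\in\mathcal K$, a ball of radius $1/6$ has at most $4m/5$ points.

Put $q=\lfloor\log_{9/8}n\rfloor+1$ and $\gamma=1/(6q)$. Choose a point, and consider balls around it among the points that remain. For some $r\in\{0,\gamma,\dots,(q-1)\gamma\}$, the ball of radius $r+\gamma$ is at most $9/8$ times as large as the ball of radius $r$. Record the smaller ball, delete the larger one, and repeat until no point remains.

The recorded balls are more than $\gamma$ apart. They cover at least $8m/9$ points, and each has at most $4m/5$ points. Let $U_1$ be one recorded ball of size at least $m/12$ if there is one. Otherwise collect balls until that size is reached. Since $8/9-4/5>1/12$, the union $U_2$ of the other recorded balls also has size at least $m/12$.

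Order the points by their distance from $U_1$, and construct $W$ for this ordering. For $0\le\theta<\gamma$, the set $F_\theta=\{i:d(i,U_1)\le\theta\}$ is a prefix that contains $U_1$ and avoids $U_2$. The triangle inequality gives
$$\int_0^\gamma W(F_\theta)\,d\theta\le\sum_{i<j}W_{ij}d_{ij}=\langle W,d\rangle.$$
By (12), some $\frac1{12}$-balanced prefix $F$ satisfies

$$
2I_A(F)\le1+\langle W,d\rangle/\gamma. \tag{14}
$$

**Step 5: choosing the metrics.** Let $\omega=\lceil4L^2n\rceil$, which bounds the Euclidean norm of every weight vector. For $\tau=1,\dots,N$, with $N=2n^2\omega^2$, let $d^\tau$ minimize
$$\sum_{\sigma<\tau}\langle W^\sigma,d\rangle+\omega^2\|d\|^2$$
over $\mathcal K$. Construct $W^\tau$ from $d^\tau$ as in Step 4. Each minimization is a convex quadratic program of polynomial size.

The regret bound for follow-the-regularized-leader with regularizer $\|d\|^2/(2\eta)$ [20, Theorem 2.11] states that
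$$\sum_\tau\langle W^\tau,d^\tau-d^*\rangle\le\frac{\|d^*\|^2}{2\eta}+\eta\sum_\tau\|W^\tau\|^2.$$
Here $\eta=1/(2\omega^2)$, so the right side is at most $N$. By (13), $\langle W^\tau,d^*\rangle\le\Lambda I^*$ in every round. Hence some round has $\langle W^\tau,d^\tau\rangle\le\Lambda I^*+1$.

The procedure returns the $\frac1{12}$-balanced prefix of least mutual information over all rounds. By (14), its mutual information is at most $C\ell\log^2n\,(I^*+1)$. ∎

## Appendix B: Proof of Theorem 9

For $A$ indexed by $B\subseteq V$, let $\delta_G(A)$ be the infimum of $\delta(P_A,Q)$ over densities that factorize over the cliques of the induced graph $G[B]$. Translating $P_A$ does not change this infimum. All matrices $A$ below satisfy $\mathbf I\preceq A\preceq\kappa\mathbf I$, and $\mathrm{ML}$ refers to the graph $G$.

**Step 1: product models.** For any product density across a cut $F$,

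$$
I_A(F)\le2\,\delta(P_A,Q_1\otimes Q_2). \tag{15}
$$

This could be derived from Lieb's theorem on Gaussian kernels [21]. We use the two-copy swap argument familiar from quantum information.

Let $T$ be the integral operator with kernel $\sqrt{p(x,y)}$, where $x$ and $y$ are the two sides of the cut. Since $\sqrt{q_1}$ and $\sqrt{q_2}$ are unit vectors,
$$e^{-2\delta}\le\|T\|^4\le\operatorname{tr}\big((T^*T)^2\big)=\int\sqrt{p(x,y)\,p(x',y')\,p(x,y')\,p(x',y)}.$$
Change variables to $(x\pm x')/\sqrt2$ and $(y\pm y')/\sqrt2$. This preserves $p\otimes p$, and turns the exchange of $y$ and $y'$ into a sign change in the second copy. The integral is therefore $e^{-\delta(A,JAJ)/2}$, where $J$ is diagonal with entries $1$ on $F$ and $-1$ on $F^c$. By (2), $\delta(A,JAJ)=2I_A(F)$. This proves (15).

**Step 2: blocks with small error.** We claim that

$$
\delta_G(A)<1/16\quad\Longrightarrow\quad\delta(A,\mathrm{ML}(A))\le128\,\ell\,\delta_G(A). \tag{16}
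$$

The proof uses conditional affinities, as in the theory of Hellinger processes [22]. Take an admissible $Q$ with $\delta=\delta(P_A,Q)\le1/16$. Order the chordal graph so that the earlier neighbors $\mathrm{pa}(i)$ of each vertex form a clique. Then $q=\prod_iq_i(x_i\mid x_{\mathrm{pa}(i)})$ [13]. Define
$$Z=\sqrt{q/p},\qquad b_i(x_{<i})=\int\sqrt{p(x_i\mid x_{<i})\,q_i(x_i\mid x_{\mathrm{pa}(i)})}\,dx_i\in(0,1].$$
Expectations and probabilities are under $P_A$. Integrating from the last variable to the first gives $\mathbb E[Z\prod_ib_i^{-1}]=1$. Since $\prod_ib_i^{-1}\ge1+\sum_i(1-b_i)$,

$$
\sum_i\mathbb E[Z(1-b_i)]\le1-\mathbb EZ\le\delta/2. \tag{17}
$$

Also $\mathbb E(Z-1)^2\le\delta$, so $\Pr(Z<1/2)\le1/4$.

The law of $X_i$ given $X_{<i}$ is $\mathcal N(m_i+\sigma_ir_i,\sigma_i^2)$. Here $m_i=\mathbb E[X_i\mid X_{\mathrm{pa}(i)}]$, and $r_i\sim\mathcal N(0,v_i)$ is independent of $X_{\mathrm{pa}(i)}$, with
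$$1+v_i=\frac{\operatorname{Var}(X_i\mid X_{\mathrm{pa}(i)})}{\operatorname{Var}(X_i\mid X_{<i})}\le\kappa.$$

Fix the parent values, which fixes $q_i$. Suppose that two values $r,r'$ of $r_i$ both give $1-b_i<\min\{1,v_i\}/64$. The triangle inequality for Hellinger distance gives
$$1-e^{-(r-r')^2/8}<\min\{1,v_i\}/16,$$
so $|r-r'|<\sqrt{v_i}$. All such values thus lie in an interval of probability less than $1/2$.

Hence, with probability at least $1/4$, both $Z\ge1/2$ and $1-b_i\ge\min\{1,v_i\}/64$. By (17), $\sum_i\min\{1,v_i\}\le256\,\delta$. Consequently,
$$\delta(A,\mathrm{ML}(A))\le\mathcal D(P_A\|P_{\mathrm{ML}(A)})=\frac12\sum_i\log(1+v_i)\le128\,\ell\,\delta.$$
Taking the infimum over $Q$ proves (16).

**Step 3: blocks with large error.** Suppose $\delta_G(A)\ge1/16$, so that $|B|\ge2$. The separator construction in Lemma 3 gives a partition $B=Y\cup F\cup F'$ with $|Y|\le w+1$, with $|F|,|F'|\le2|B|/3$, and with no edge between $F$ and $F'$. Empty blocks are ignored. Put $A'=A_{F\cup F'}$.

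For any admissible $Q$, the affinity $\int\sqrt{pq}$ is the integral of the conditional affinity given $x_Y$ against $\sqrt{p_Yq_Y}$, which has mass at most one. So, for some $x_Y$, the conditional affinity is at least $\int\sqrt{pq}$. At that value, $P_A$ becomes a translate of $P_{A'}$, and $Q$ becomes a product $Q_F\otimes Q_{F'}$ of admissible densities.

We can apply (15) to this pair. We can also bound its affinity by the affinity of the $F'$-marginals times the supremum, over $x_{F'}$, of the conditional affinity on $F$. Taking the infimum over $Q$ in the two resulting bounds gives

$$
I_{A'}(F)\le2\delta_G(A),\qquad\delta_G(A_F)+\delta_G(A'/F)\le\delta_G(A). \tag{18}
$$

Replace $A$ by $\widetilde A=\mathbf I_Y\oplus A_F\oplus A'/F$. The matrices $A$ and $\mathbf I_Y\oplus A'$ differ by rank at most $2(w+1)$, and their relative eigenvalues lie in $[1/\kappa,\kappa]$. So their $\delta$-distance is at most $(w+1)\ell$. By Lemma 2(d) and (18),

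$$
\delta(A,\widetilde A)\le2(w+1)\ell+8\delta_G(A)\le Cw\ell\,\delta_G(A). \tag{19}
$$

**Step 4: recursion.** Start from $K$. Replace a block with small error by its maximum likelihood model and stop there. Replace a block with large error as in Step 3, and continue with $A_F$ and $A'/F$. After $O(\log n)$ levels we reach a matrix $S$ whose graph is contained in $G$.

By (18), the values $\delta_G$ of the active blocks at any level sum to at most $\delta_G(K)$. By (16) and (19), each level changes the full matrix by at most $Cw\ell\,\delta_G(K)$ in $\delta$. The triangle inequality for $\sqrt\delta$ gives
$$\delta(K,S)\le Cw\ell\log^2n\;\delta_G(K)\le Cw\ell\log^2n\;\delta(P,Q).\qquad∎$$
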